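# THE THRESHOLD OF MODEL-FREE INTERACTION SCREENING FOR IMBALANCED MULTI-CLASS CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based interaction filters look for pairs of predictors whose dependence changes from class to class, without restricting the main effects. Existing filters compare Kendall's rank correlations, and their theory requires classes of comparable size. We determine how small a change of the entire copula can be found by any method. The result holds for arbitrarily imbalanced class sizes and any number of classes, of which one or many may be affected. Up to absolute constants, the threshold is given by an explicit minimization in which a class of size $n$ enters through $\exp\{n\varepsilon^2-1/(n\varepsilon^2)\}$, where $\varepsilon\ge 1/n$ is the size of the change. A new rank filter attains the threshold without knowing how many classes are affected. The matching lower bound covers all procedures, even when the main effects are only location shifts. When a fixed fraction of $K$ classes of size $m$ is affected, the threshold for $p$ predictors is $m^{-1}+\{m\log(1+K/\log p)\}^{-1/2}$. Thus, beyond $\log p$ classes, further minor classes help only logarithmically, and eventually not at all.

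*Key Words and Phrases:* Screening, Interaction, Imbalanced classes, Copula, Minimax threshold.

## 1. Introduction

When predictors far outnumber observations, a common first step is to discard most of them using a simple score. Fan and Lv (2008) introduced this approach as Sure Independence Screening, with the requirement that all important variables survive with high probability. Interactions are harder to screen. Methods such as iFORM (Hao and Zhang, 2014) search among variables with main effects, and so can miss pairs that matter only jointly.

Two rank-based filters for multi-class classification avoid this restriction. The Kendall Interaction Filter (KIF) of Anzarmou et al. (2023) compares Kendall's rank correlation in each class with its pooled value. The Class-to-Class KIF (CCKIF) of Tanaka and Matsui (2024) compares the classes with one another, and is therefore unaffected by class-dependent marginal distributions. Tanaka and Matsui report that CCKIF finds interactions in minor classes more often than KIF, but deteriorates when a class is very small. They leave open the choice of class weights and of the cutoff.

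Behind these questions lies a more basic one. Given the class sizes, which interactions can be found at all, if nothing is assumed about the main effects or the form of the dependence?

In this study, we answer this question up to absolute constants. We measure an interaction by the uniform distance between class copulas, and allow it to affect $r$ unknown classes out of $K$. The smallest size $\varepsilon$ that can be screened among $p$ predictors is the value at which

$$
\min\Big\{\sum_{k=1}^K\log\big(1+a_k^2\,\chi(n_k,\varepsilon)\big):\ a\in[0,1]^K,\ \sum_{k=1}^K a_k=r\Big\}
\tag{1}
$$

crosses $\log p$. Here $n_k$ is the size of class $k$ and

$$
\chi(n,\varepsilon)=\exp\Big(n\varepsilon^2-\frac1{n\varepsilon^2}\Big)\,\mathbb 1\{n\varepsilon\ge1\}.
\tag{2}
$$

The term $n\varepsilon^2$ is the usual signal-to-noise ratio. The term $-1/(n\varepsilon^2)$ and the indicator arise from the unknown main effects.

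Tests for equality of copulas have been studied by Rémillard and Scaillet (2009), Ngounou Bakam and Pommeret (2024), and Baringhaus and Grübel (2026), for a fixed number of samples with growing sizes. With many small classes, the margins become incidental parameters in the sense of Neyman and Scott (1948). We know of no published minimax testing or screening threshold for copulas in this situation.

Our proofs draw on three lines of work.

- Variational problems like (1) appear in sparse detection for heteroscedastic Gaussian sequences (Chhor et al., 2024), and thresholded quadratic statistics are standard in sparse detection (Collier et al., 2017). In those models the noise distribution and the null mean are known. Here neither is.
- A rate of the form $m^{-1}+(m\log K)^{-1/2}$ occurs in estimating binomial mixtures, where it is obtained by bounding Bernstein coefficients (Tian et al., 2017; Vinayak et al., 2019). We need a localized bound of that kind.
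- Our lower bound adapts the use of band-limited functions to construct different signals with equal higher-order autocorrelations (Chazan and Weiss, 1970; Jaming and Kolountzakis, 2003).

A further difficulty is that each class may deviate at a different point of the unit square, by less than its own sampling error. We handle this with a randomized search for that point.

Section 2 recalls KIF and CCKIF. Section 3 defines the new filter and states the matching upper and lower bounds. Section 4 evaluates the threshold in examples, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2. KIF and CCKIF methods

Let $X_1,\dots,X_p$ be the predictors and $Y\in\{1,\dots,K\}$ the label, where $p,K\ge2$. Write $\pi_k=\mathbb P(Y=k)$. For a pair $(X_j,X_l)$, let $\tau$ be its Kendall rank correlation, and $\tau_k$ the same quantity given $Y=k$. The KIF and CCKIF scores are, respectively,

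$$
\sum_{k}\pi_k|\tau_k-\tau|,
\qquad
\frac1{K^2}\sum_{k,k'}\pi_{k,k'}|\tau_k-\tau_{k'}|,
$$

where $\pi_{k,k'}$ is an average of $\pi_k$ and $\pi_{k'}$. The sure screening theorems for both assume that every $\pi_k$ is within a constant factor of $1/K$.

Suppose that the margins are continuous, and let $C_k$ be the copula of $(X_j,X_l)$ given $Y=k$. This is the part of the class distribution that is invariant under increasing transformations of the two predictors. Since $\tau_k=4\int C_k\,dC_k-1$ and $\int C_k\,dC_{k'}=\int C_{k'}\,dC_k$,

$$
|\tau_k-\tau_{k'}|=4\Big|\int(C_k-C_{k'})\,d(C_k+C_{k'})\Big|\le8\|C_k-C_{k'}\|_\infty .
$$

Thus the uniform distance registers every difference that CCKIF registers. The converse fails. If $X_j$ is uniform on $[0,1]$, and $X_l=|2X_j-1|$ in one class while the two are independent in the others, then every $\tau_k$ is zero.

## 3. Proposed method

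We condition on the labels and number the classes so that $1\le n_1\le\dots\le n_K$. The notation $a\lesssim b$ means $a\le Ab$ for an absolute constant $A$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The absolute constants $A$ and $c$ may change from line to line. The constants $\theta,A_0,A_1,\dots$ are also absolute, and are fixed in the Appendix.

### 3.1. Copula score

The active set is $\boldsymbol S=\{(j,l):j<l,\ C_1,\dots,C_K\text{ are not all equal}\}$. For $1\le r\le K$, define

$$
w^{(r)}_{j,l}=\inf_D\ \big\{r\text{-th largest of }\|C_1-D\|_\infty,\dots,\|C_K-D\|_\infty\big\},
$$

where $D$ ranges over all copulas. Then $w^{(r)}_{j,l}\ge\varepsilon$ means that every candidate common copula misses at least $r$ classes by $\varepsilon$ or more. All classes count equally, whatever their sizes. In particular, $w^{(1)}_{j,l}$ is within a factor of two of the largest class-to-class distance.

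Let $J_r(\varepsilon)$ denote the minimum (1), which is nondecreasing in $\varepsilon$. Define

$$
\varepsilon_r=\sup\{\varepsilon\in(0,1]:J_r(\varepsilon)\le\log p\}.
$$

Since $J_r(\varepsilon)=0$ for $\varepsilon<1/n_r$, we have $\varepsilon_r\ge1/n_r$.

### 3.2. Class-to-class copula filter

We first construct a test for one pair, one scale $\varepsilon\le\theta/4$ that is a power of two, and one $r$ with $J_r(\varepsilon)>0$. Put $x_k=n_k\varepsilon^2$, $\chi_k=\chi(n_k,\varepsilon)$ and $G=\{\varepsilon,2\varepsilon,\dots,1\}^2$.

**Weights.** We use the convention $1/0=\infty$.

- If $\sum_k\min(1,1/\chi_k)\ge r$, choose $\lambda\in(0,1]$ with $\sum_k\min(1,\lambda/\chi_k)=r$, and set $\beta_k=\min(\chi_k,\lambda)$.
- Otherwise, set $\beta_k=\chi_k$ when $\chi_k\le1$, and $\beta_k=1+\log\chi_k$ when $\chi_k>1$.

Let $Q=\beta_1+\dots+\beta_r$. Classes with $n_k\varepsilon<1$ are discarded. A retained class is called *small* if $x_k\le1$ and *large* otherwise. Set

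$$
(s_k^2,\gamma_k)=
\begin{cases}
\big(e^{1/(4x_k)},\ \beta_kx_k^{-4}\big)&\text{for a small class},\\
\big(1/x_k,\ \beta_k\big)&\text{for a large class},
\end{cases}
$$

and let $\Omega=\sum s_k^{-2}$, summed over the retained classes. Split each retained class into four parts of size $n_k'=\lfloor n_k/4\rfloor$.

**Step 1: estimation with a common bias.** Let $q$ be the largest odd integer not exceeding $\theta/\varepsilon$, and let $T_q$ be the Chebyshev polynomial of degree $q$. Define

$$
f(y)=\Big(\frac{T_q(y/2)}{qy}\Big)^4,
\qquad
P(y)=\frac{\int_y^1f}{\int_{-1}^1f}.
$$

The polynomial $P$ has degree $4q-3$ and approximates $\mathbb 1\{y\le0\}$. For $N\ge4q$ and $u\in[0,1]$, let $b_u(0),\dots,b_u(N)$ be the Bernstein coefficients of $P(\cdot-u)$. That is, $\mathbb E\,b_u(R)=P(y-u)$ whenever $R\sim\mathrm{Bin}(N,y)$.

Divide a sample into three groups of the largest possible common size $N$. For observation $i$ of the first group, let $R_i$ count the members of the second group with a smaller value of $X_j$. Let $R_i'$ count the members of the third group with a smaller value of $X_l$. Put

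$$
Z(u,v)=\frac1N\sum_{i=1}^N b_u(R_i)\,b_v(R_i').
$$

If the sample has more than $\varepsilon^{-2}$ observations, instead average $Z$ over as many disjoint blocks of size $\varepsilon^{-2}$ as possible. The first three parts of class $k$ give independent estimates $Z_k^{(1)},Z_k^{(2)},Z_k^{(3)}$. Let $\bar Z^{(i)}=\Omega^{-1}\sum s_k^{-2}Z_k^{(i)}$.

**Step 2: locating the deviation.** For real $u,v$, let $\hat C_k(u,v)$ be the fraction of the fourth part whose two ranks within that part are at most $n_k'u$ and $n_k'v$.

For a large class, let $\omega_k$ maximize $|\hat C_k-\bar Z^{(1)}|$ on $G$. Call the class *flagged* if the maximum exceeds $A_2\varepsilon$.

For a small class, partition $(0,1]^2$ into squares of side $1/\lceil1/x_k\rceil$ and choose one uniformly at random. Draw $\alpha_1,\alpha_2,\alpha_3$ independently and uniformly from $[-3/\sqrt{n_k'},\,3/\sqrt{n_k'}]$. Let $\omega_k$ maximize

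$$
\big|\hat C_k(u+\alpha_1,v+\alpha_2)-\alpha_3-\bar Z^{(1)}(u,v)\big|
$$

over the points of $G$ in that square. If there are none, take any point of $G$. These random choices are independent across classes.

**Step 3: comparison.** Let $\mathcal K$ consist of the small classes and the flagged large classes. The test rejects if

$$
T=\frac1{\varepsilon^2}\sum_{k\in\mathcal K}\gamma_k\,
\big(Z_k^{(2)}-\bar Z^{(2)}\big)(\omega_k)\,
\big(Z_k^{(3)}-\bar Z^{(3)}\big)(\omega_k)\ >\ A_3Q .
$$

The filter runs this test at every power of two $\varepsilon\in[1/p,\theta/4]$. At each scale it uses the least $r$ with $J_r(\varepsilon)\ge A_0\log p$, and it skips the scale if there is none. The selected set $\hat{\boldsymbol S}$ consists of the pairs for which some test rejects. The filter uses only within-class ranks, and its weights and cutoffs depend only on $p$ and the class sizes.

### 3.3. Theoretical properties

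We assume the following conditions.

(C1) Given the labels, the observations are independent, and identically distributed within each class.

(C2) Each predictor has a continuous distribution in each class.

No condition is placed on the balance of the classes, on $K$, on $|\boldsymbol S|$, or on the smoothness of the copulas.

**Theorem 1 (Sure screening property).** *There is an absolute constant $A_5$ such that, under (C1) and (C2), with probability at least $1-1/p$,*

$$
\big\{(j,l):\ w^{(r)}_{j,l}\ge A_5\max(\varepsilon_r,1/p)\ \text{for some }r\big\}
\ \subseteq\ \hat{\boldsymbol S}\ \subseteq\ \boldsymbol S .
$$

The term $1/p$ can be omitted when $n_r\le p$, and hence whenever there are more predictors than observations. If every active pair meets the threshold for some $r$, which may depend on the pair, then the theorem gives $\hat{\boldsymbol S}=\boldsymbol S$.

For the converse, let $\mathcal P_r(\varepsilon)$ be the set of distributions satisfying (C1) and (C2) that have exactly one active pair, with $w^{(r)}_{j,l}\ge\varepsilon$ for that pair.

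**Theorem 2 (Optimality).** *For each $\eta\in(0,1)$ there is a constant $c_\eta>0$, depending only on $\eta$, with the following property. Let $1\le r\le K/2$. Let $\tilde{\boldsymbol S}$ be any procedure, possibly randomized, that uses the full data and selects at most $p^{1-\eta}$ pairs. Then*

$$
\inf_{\mathcal P_r(c_\eta\varepsilon_r)}\mathbb P(\boldsymbol S\subseteq\tilde{\boldsymbol S})\le2p^{-\eta/4}.
$$

*This remains true if the copula densities are bounded by $2$ and the class margins of each predictor differ only by location shifts.*

For $r\le K/2$ and $n_r\le p$, the two theorems identify $\varepsilon_r$ as the threshold. Above a constant multiple of it, exact recovery is possible. Below a constant multiple, even a long list can miss the only active pair.

Both theorems also hold if the score uses the $L^1$ or the Cramér–von Mises distance. These distances are at most the uniform distance, and the copulas used for Theorem 2 are separated in $L^1$.

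## 4. Examples

### 4.1. An interaction specific to one class

**Corollary 1.** *If $K\le p$, then $\varepsilon_1^2\asymp\min\{1,(\log p)/n_1\}$.*

In this case the smallest class determines the threshold, however large the other classes are.

### 4.2. Many minor classes

**Corollary 2.** *Let $m=n_1$ and $\alpha\in(0,1/2]$. Suppose that at least $\alpha K$ classes have size at most $m/\alpha$. For $1\le r\le\alpha K$, put $y=K(\log p)/r^2$. Then, with constants depending only on $\alpha$,*

$$
\varepsilon_r^2\asymp\min\Big\{1,\ \frac1{m^2}+\frac{\log p}{rm}+\frac{\log(e+y)}{m\log(e+1/y)}\Big\}.
$$

The remaining classes may be arbitrarily large, so the corollary covers class sizes that follow a power law. Apart from the cap at one, it gives the following orders.

| Number of affected classes | Order of $\varepsilon_r$ |
|---|---|
| $r=1$ | $\{(\log p+\log K)/m\}^{1/2}$ |
| $r\asymp(K\log p)^{1/2}$ | $m^{-1/2}$ |
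| $r\asymp K$ | $m^{-1}+\{m\log(1+K/\log p)\}^{-1/2}$ |

The last row has three phases. For $K\le\log p$, the threshold is $\{(\log p)/(Km)\}^{1/2}$, as if the minor classes formed one sample. For larger $K$, it decreases only logarithmically. Once $K\ge e^m\log p$, it stays at order $1/m$.

Kendall's rank correlation behaves very differently. Suppose that each class has four observations, and let $t_k,t_k'$ be the concordance signs of two disjoint pairs. By Hoeffding's inequality, $K^{-1}\sum_kt_kt_k'-\bar t\,\bar t'$ estimates the variance of $\tau_1,\dots,\tau_K$ with error $O(\{(\log p)/K\}^{1/2})$, simultaneously for all pairs. Widespread differences in $\tau_k$ of order $\{(\log p)/K\}^{1/4}$ can therefore be found. Theorem 2 shows that no filter achieves such a polynomial gain in $K$ against all changes of the copula.

## 5. Discussion

We have determined the threshold of model-free interaction screening under arbitrary imbalance. The filter also answers, at the level of rates, the questions about weights and cutoffs. Classes smaller than $1/\varepsilon$ can be ignored. Classes with sizes between $1/\varepsilon$ and $1/\varepsilon^2$ are pooled through a quadratic statistic. Larger classes enter that statistic only when they show a deviation on their own.

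The result has limitations. The constants are not optimized, and we have not studied the filter numerically, so a practical version would need calibration. Like KIF and CCKIF, the filter examines all pairs. An interaction here means a change of copula, which is not the same as a non-additive term in the log-odds. Finally, the copulas in the lower bound oscillate, and we have not determined how far smoothness assumptions would lower the threshold.

## Appendix: Proofs

We use the following standard facts, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(F1)** Let $\xi_k,\xi_k'$ be independent centered variables with $\psi_2$ norms $\lesssim s_k$. For real $t_k$ and $Q>0$, each of the bounds

$$
\Big|\sum t_k\xi_k\Big|\lesssim\Big(Q\sum t_k^2s_k^2\Big)^{1/2},
\qquad
\Big|\sum t_k\xi_k\xi_k'\Big|\lesssim\Big(Q\sum t_k^2s_k^4\Big)^{1/2}+Q\max_k|t_k|s_k^2
$$

fails with probability at most $2e^{-Q}$ (Vershynin, 2018, Sections 2.6–2.8).

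**(F2)** The empirical distribution function $H_N$ of $N$ independent observations from $H$, in dimension one or two, satisfies $\mathbb P(\|H_N-H\|_\infty>t)\lesssim e^{-Nt^2}$ (Kiefer, 1961).

**(F3)** Consider the axis-parallel rectangles contained in a fixed set of probability $h$. Over these rectangles, the supremum of the absolute difference between empirical and true probability has expectation $\lesssim\sqrt{h/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Lemmas 1–4 are used for Theorem 1, and Lemmas 1 and 5 for Theorem 2.

**LEMMA 1.**

*(i) If $0\le\delta\le\frac16\min(\chi,\chi^{1/4})$ and $0\le a\le1$, then $(1+a^2\delta)^4\le1+a^2\chi$. Moreover, $J_r(4\varepsilon)\ge4J_r(\varepsilon)$.*

*(ii) If $J_r(\varepsilon)>0$, the weights $\beta_k$ are well defined and nondecreasing in $k$. They satisfy $\beta_k\le\chi_k$ for all classes, $\beta_k\le2x_k$ for large classes, and*

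$$
Q\ge J_r(\varepsilon),
\qquad
\sum_{k:\chi_k>0}\frac{\min(\beta_k,1)^2}{\chi_k}\le Q.
\tag{3}
$$

### Proof of Lemma 1

(i) We have $\delta^i\le6^{-i}\chi$ for $1\le i\le4$. Hence

$$
(1+a^2\delta)^4-1\le\{(7/6)^4-1\}a^2\chi\le a^2\chi.
$$

The hypothesis holds for $\delta=\chi(n,\varepsilon)$ and $\chi=\chi(n,4\varepsilon)$. Indeed, if $\delta>0$ and $x=n\varepsilon^2$, then both $\log(\chi/\delta)$ and $\log(\chi^{1/4}/\delta)$ are at least $3x+15/(16x)>\log6$. This gives the inequality for $J_r$.

(ii) Since $J_r(\varepsilon)>0$, fewer than $r$ of the $\chi_k$ vanish. So in the first case of the definition, $\lambda$ exists by continuity. Monotonicity and the bounds on $\beta_k$ follow directly from the definition.

In the first case, put $a_k=\min(1,\lambda/\chi_k)$ and $k_0=\#\{k:\chi_k\le\lambda\}\le r$. Then

$$
J_r(\varepsilon)\le\sum_ka_k^2\chi_k=\sum_{k\le k_0}\chi_k+(r-k_0)\lambda=Q,
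$$

and the sum in (3) equals $\sum_ka_k^2\chi_k$.

In the second case, $Q\ge\sum_{k\le r}\log(1+\chi_k)\ge J_r(\varepsilon)$. With $k_0=\#\{k:\chi_k\le1\}<r$, the sum in (3) is

$$
\sum_{k\le k_0}\chi_k+\sum_{k>k_0}\chi_k^{-1}\le\sum_{k\le k_0}\chi_k+(r-k_0)\le Q. \qquad\square
$$

**LEMMA 2.** *Let $\theta$ be a sufficiently small absolute constant. For every retained class, $\mu_k=\mathbb EZ_k^{(i)}$ depends only on $C_k$ and $\varepsilon$. For every $\omega\in[0,1]^2$,*

$$
|\mu_k(\omega)-C_k(\omega)|\lesssim\varepsilon,
\qquad
\|Z_k^{(i)}(\omega)-\mu_k(\omega)\|_{\psi_2}\lesssim\varepsilon s_k .
$$

### Proof of Lemma 2

Put $g(y)=(1+q|y|)^{-3}$. First, we show that for $|y|\le1$ and $1\le t\le4q$,

$$
|P(y)-\mathbb 1\{y\le0\}|\lesssim g(y),
\qquad
|P^{(t)}(y)|\le(Aq)^tg(y).
\tag{4}
$$

Since $q$ is odd, $T_q(z/2)=\pm\sin(q\arcsin(z/2))$. On the complex disc $|z|\le3/2$, the derivative of $\arcsin(z/2)$ has modulus at most one. Using $|\sin\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,|\zeta|)$, we obtain

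$$
|f(z)|\le16\,e^{4q|\operatorname{Im}z|}(1+q|z|)^{-4}
$$

on this disc. On the real line $f\ge0$, and $f\gtrsim1$ on $[-1/q,1/q]$, so $\int_{-1}^1f\gtrsim1/q$. The first part of (4) follows by integration.

On the circle $|z-y|=t/(8q)$ we have $|f(z)|\le16e^t(1+q|y|)^{-4}$. Cauchy's estimate then gives $|f^{(t-1)}(y)|\le A^tq^{t-1}g(y)$, which proves the second part.

Next, we bound the Bernstein coefficients. If $R\sim\mathrm{Bin}(N,y')$, then

$$
\mathbb E\big[(1+(1-y)z)^R(1-yz)^{N-R}\big]=(1+(y'-y)z)^N.
$$

Hence the $i$-th Bernstein coefficient of $(\cdot-y)^t$ is $\binom Nt^{-1}$ times the coefficient of $z^t$ in $(1+(1-y)z)^i(1-yz)^{N-i}$.

Take $y=i/N$. By $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, this product has modulus at most $e^{N|z|^2/8}$, because the linear terms cancel. Apply Cauchy's estimate on $|z|=\sqrt{t/N}$ and use $\binom Nt\ge(N/t)^t$. The Bernstein coefficient is then at most $e^{t/8}(t/N)^{t/2}$ in modulus. Expanding $P(\cdot-u)$ around $i/N$ and using (4), we obtain

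$$
|b_u(i)-\mathbb 1\{i/N\le u\}|
\le A\,g(i/N-u)\sum_{t\ge0}\frac{(Aq/\sqrt N)^t}{\sqrt{t!}}
\le B\,g(i/N-u),
\tag{5}
$$

where $B=Ae^{Aq^2/N}\ge1$. The last step uses $\sum_tz^t/\sqrt{t!}\le\sqrt2e^{z^2}$ for $z\ge0$, which follows from the Cauchy–Schwarz inequality.

Since $Z$ depends only on ranks, we may assume that the observations $(U_i,V_i)$ have distribution $C_k$. Given $(U_i,V_i)$, the counts $R_i$ and $R_i'$ are independent binomial variables. Therefore

$$
\mathbb EZ(u,v)=\mathbb E\{P(U_1-u)P(V_1-v)\},
$$

which does not depend on $N$. By (4) and the uniformity of the margins, it differs from $C_k(u,v)$ by $O(1/q)$.

Let $\Delta$ be the largest Kolmogorov distance from the uniform distribution among the marginal empirical distributions of the three groups. Put $g_\Delta(y)=g((|y|-\Delta)_+)$. Since $|R_i/N-U_i|\le\Delta$, (5) gives

$$
|b_u(R_i)-\mathbb 1\{U_i\le u\}|\le2B\,g_\Delta(U_i-u).
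$$

The function $g_\Delta$ is at most one, its superlevel sets are intervals, and its integral is $2\Delta+1/q$. Hence $N^{-1}\sum_ig_\Delta(U_i-u)\le4\Delta+1/q$. The same bounds hold in the second coordinate, and $|b_u|\le2B$. It follows that

$$
|Z(u,v)-H_N(u,v)|\lesssim B^2(\Delta+1/q),
$$

where $H_N$ is the empirical distribution function of the first group. By (F2),

$$
\|Z(\omega)-\mathbb EZ(\omega)\|_{\psi_2}\lesssim B^2(N^{-1/2}+q^{-1})\lesssim q^{-1}e^{Aq^2/N}.
\tag{6}
$$

The constants so far do not depend on $\theta$. Take $\theta\le1/80$, and note that $q\ge\theta/(2\varepsilon)$.

If $n_k'\le\varepsilon^{-2}$, then $N\ge n_k/20\ge4q$. For small $\theta$, the exponent in (6) is at most $20A\theta^2/x_k\le1/(8x_k)$. Since $x_k\le5$ in this case, (6) is $\lesssim\varepsilon s_k$.

If $n_k'>\varepsilon^{-2}$, we average at least $x_k/10$ independent blocks. For each of them $N\ge4q$ and (6) is $\lesssim\varepsilon$. The centered average has $\psi_2$ norm $\lesssim\varepsilon x_k^{-1/2}=\varepsilon s_k$. $\square$

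**LEMMA 3.** *There is an absolute constant $A_1$ with the following properties.*

*(i) For a large class, $\mathbb P(\|\hat C_k-C_k\|_\infty>A_1\varepsilon)\le e^{-2x_k}$.*

*(ii) For a small class, conditionally on $\bar Z^{(1)}$, the inequality*

$$
|C_k-\bar Z^{(1)}|(\omega_k)\ge\max_G|C_k-\bar Z^{(1)}|-2A_1\varepsilon
\tag{7}
$$

*holds with probability at least $cx_k^4$.*

### Proof of Lemma 3

Write $N=n_k'\ge n_k/5$, so that $1/N\le5\varepsilon$. Again assume uniform margins. Let $H_N$ be the empirical distribution function of the fourth part, and put $E=H_N-C_k$.

Almost surely, $\hat C_k(H_N(u,1),H_N(1,v))=H_N(u,v)$ for all $u,v$. Moving one argument of $\hat C_k$ by $t$ changes its value by at most $|t|+1/N$. Consequently,

$$
\begin{aligned}
&|\hat C_k(u+\alpha_1,v+\alpha_2)-\alpha_3-C_k(u,v)|\\
&\qquad\le|E(u,1)-\alpha_1|+|E(1,v)-\alpha_2|+|E(u,v)-\alpha_3|+2/N.
\end{aligned}
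\tag{8}
$$

Part (i) follows from (8) with all $\alpha_i=0$, together with (F2) and $x_k>1$.

For (ii), let $(u^*,v^*)$ maximize $|C_k-\bar Z^{(1)}|$ on $G$, and consider the square of the partition that contains it. The horizontal and vertical strips through this square each have probability at most $x_k$.

Within the square, every increment of $E(u,1)$, $E(1,v)$ or $E(u,v)$ is a signed sum of at most two discrepancies of rectangles contained in these strips. By (F3), the oscillations of these three functions over the square have expectation $\lesssim\sqrt{x_k/N}\lesssim\varepsilon$. Their values at $(u^*,v^*)$ are centered, with variance at most $1/(4N)$. So with probability at least $1/2$, all three oscillations are at most $A\varepsilon$ and all three values are at most $3/\sqrt N$ in modulus.

On this event, the search chooses the right square with probability at least $x_k^2/4$. Independently, it draws all three $\alpha_i$ within $\varepsilon$ of the corresponding values with probability at least $(\varepsilon\sqrt N/6)^3\gtrsim x_k^{3/2}$. When both occur, (8) is at most $A_1\varepsilon$ throughout the square, for a large enough $A_1$. This gives (7), with probability $\gtrsim x_k^{7/2}\ge x_k^4$. $\square$

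**LEMMA 4.** *The constants $A_2,A_3,A_4$ can be chosen so that the following holds whenever $\varepsilon\ge1/p$ and $J_r(\varepsilon)\ge2\log p$. If the pair is inactive, the test rejects with probability $\lesssim e^{-Q}$. If $w^{(r)}_{j,l}\ge A_4\varepsilon$, it fails to reject with probability $\lesssim e^{-cQ}$.*

### Proof of Lemma 4

For $0<x\le1$, both $x^{-4}e^{-3/(4x)}$ and $x^{-8}e^{-1/(2x)}$ are bounded. Lemma 1(ii) therefore gives

$$
\gamma_ks_k^2\lesssim1,
\qquad
Q\le\sum_{\text{retained}}\gamma_k\lesssim\Omega,
\qquad
\sum_{\text{small}}\gamma_k^2s_k^4\lesssim\sum_{\text{small}}\frac{\beta_k^2}{\chi_k}\le Q.
\tag{9}
$$

Let $\bar\mu$ and $\bar C$ be the averages of $\mu_k$ and $C_k$ over the retained classes, with weights $s_k^{-2}/\Omega$. Put $e^{(i)}=(\bar Z^{(i)}-\bar\mu)/\varepsilon$. Since $|G|\le p^2\le e^Q$, Lemma 2, (F1) and a union bound show that, outside an event of probability $O(e^{-Q})$,

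$$
\max_G|e^{(i)}|\lesssim\sqrt{Q/\Omega}\lesssim1,\qquad i=1,2,3.
\tag{10}
$$

Define

$$
d_k=\frac{(\mu_k-\bar\mu)(\omega_k)}{\varepsilon},
\qquad
H=\sum_{k\in\mathcal K}\gamma_kd_k^2,
\qquad
W=\sum_{k\in\mathcal K}\gamma_k^2s_k^4 .
$$

Call a large class *good* if $\|\hat C_k-C_k\|_\infty\le A_1\varepsilon$, and a small class *good* if (7) holds. A good large class also satisfies (7).

*First, we bound $W$.* By Lemma 2 and (10), we can fix $A_2$ so that every good flagged class has $|d_k|\ge1$. For every large class,

$$
\gamma_k^2s_k^4=(\beta_k/x_k)^2\le4\min(\beta_k,1)^2\le4\gamma_k.
$$

Hence the good flagged classes contribute at most $4H$ to $W$.

Let $W_0$ be the sum of $\min(\beta_k,1)^2$ over the large classes that are not good. These events are independent, with probabilities at most $e^{-2x_k}\le1/\chi_k$. By (3), $\mathbb Ee^{W_0}\le e^{(e-1)Q}$. So $W_0\le3Q$ except with probability at most $e^{-Q}$. Together with (9), this gives

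$$
W\lesssim Q+H.
\tag{11}
$$

*Next, we compare $T$ with $H$.* Condition on the first and fourth parts of all classes and on the random searches. This fixes $\mathcal K$ and the points $\omega_k$. For $i=2,3$, the variables $\xi_k^{(i)}=(Z_k^{(i)}-\mu_k)(\omega_k)/\varepsilon$ are then independent and centered, with $\psi_2$ norms $\lesssim s_k$. Writing $e_k^{(i)}=e^{(i)}(\omega_k)$,

$$
T=\sum_{k\in\mathcal K}\gamma_k\big(d_k+\xi_k^{(2)}-e_k^{(2)}\big)\big(d_k+\xi_k^{(3)}-e_k^{(3)}\big).
$$

Outside events of probability $O(e^{-Q})$, (F1) and (9) give

$$
\Big|\sum\gamma_kd_k\xi_k^{(i)}\Big|\lesssim\sqrt{QH},
\qquad
\Big|\sum\gamma_k\xi_k^{(2)}\xi_k^{(3)}\Big|\lesssim\sqrt{QW}+Q.
$$

The Cauchy–Schwarz inequality, (9) and (10) give

$$
\Big|\sum\gamma_kd_ke_k^{(i)}\Big|\lesssim\sqrt{QH},
\qquad
\Big|\sum\gamma_ke_k^{(2)}e_k^{(3)}\Big|\lesssim Q.
$$

For the term $\sum\gamma_k\xi_k^{(2)}e_k^{(3)}$, condition also on the third parts. When (10) holds for $i=3$,

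$$
\sum\gamma_k^2s_k^2\big(e_k^{(3)}\big)^2\lesssim\frac Q\Omega\sum\gamma_k\lesssim Q.
$$

So (F1) bounds this term by $O(Q)$. The symmetric term is treated in the same way.

Combining these bounds with (11), we can fix $A_3$ so that, outside an event of probability $O(e^{-Q})$,

$$
|T-H|\le H/2+A_3Q.
\tag{12}
$$

For an inactive pair, all $\mu_k$ coincide by Lemma 2. Then $H=0$, which proves the first claim.

*Finally, suppose that $w^{(r)}_{j,l}\ge A_4\varepsilon$.* Since $\bar C$ is a copula, there is a nonrandom set $\mathcal B$ of $r$ classes with $\|C_k-\bar C\|_\infty\ge A_4\varepsilon$. Monotonicity of the weights gives $\sum_{\mathcal B}\beta_k\ge Q$. Discarded classes have $\beta_k=0$, so we remove them from $\mathcal B$.

Copulas are 1-Lipschitz in each argument, so $\max_G|C_k-\bar C|\ge(A_4-4)\varepsilon$ for $k\in\mathcal B$. Suppose that $A_4$ is large and (10) holds. By Lemma 2 and (7), every good $k\in\mathcal B$ then lies in $\mathcal K$ and has $|d_k|\ge A_4/2$. Thus

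$$
H\ge A_4^2\Sigma/4,
\qquad\text{where}\quad
\Sigma=\sum_{k\in\mathcal B}\gamma_k\mathbb 1\{k\text{ is good}\}.
$$

Given the first parts, the summands of $\Sigma$ are independent. Each satisfies

$$
\mathbb E\exp(-\gamma_k\mathbb 1\{k\text{ is good}\})\le e^{-c\beta_k}.
$$

For a small class, this follows from Lemma 3(ii), $\gamma_k\lesssim1$ and $\gamma_kx_k^4=\beta_k$. For a large class, the left side is at most $1-(1-e^{-\beta_k})(1-e^{-2x_k})$. This is at most $1-c\beta_k$ when $\beta_k\le2$, and at most $2e^{-\beta_k}\le e^{-\beta_k/2}$ otherwise.

Markov's inequality now gives $\mathbb P(\Sigma\le cQ/2)\le e^{-cQ/2}$. For large $A_4$, we therefore have $H>4A_3Q$ outside an event of probability $O(e^{-cQ})$. Then (12) gives $T>A_3Q$. $\square$

### Proof of Theorem 1

The filter performs at most $p^3$ tests, each with $Q\ge A_0\log p$. Choose $A_0\ge2$ so large that both error probabilities in Lemma 4 are at most $p^{-4}$. With probability at least $1-1/p$, none of these errors occurs. In particular, $\hat{\boldsymbol S}\subseteq\boldsymbol S$.

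Fix an integer $t$ with $4^t\ge A_0$, and put $A_5=4^{t+1}\max(A_4,4/\theta)$. Suppose that $w^{(r)}_{j,l}\ge A_5\bar\varepsilon$, where $\bar\varepsilon=\max(\varepsilon_r,1/p)$. The score is at most one, so $\bar\varepsilon\le1/A_5$. Hence $J_r(2\bar\varepsilon)>\log p$.

Let $\varepsilon$ be the power of two in $[2\cdot4^t\bar\varepsilon,\ 4^{t+1}\bar\varepsilon)$. Then $\varepsilon\in[1/p,\theta/4]$, and $J_r(\varepsilon)\ge A_0\log p$ by Lemma 1(i). The filter therefore runs a test at this scale with some $r'\le r$. Since $w^{(r')}_{j,l}\ge w^{(r)}_{j,l}\ge A_4\varepsilon$, that test rejects. $\square$

For the lower bound, consider the probability density

$$
\varphi(x)=\frac{\cosh1-\cos x}{\pi\sinh(1)\,(1+x^2)}.
$$

From $\int e^{i\zeta x}(1+x^2)^{-1}dx=\pi e^{-|\zeta|}$, its characteristic function is $\sinh((1-|\zeta|)_+)/\sinh1$. For $M>0$, define

$$
\varphi^\pm(x,v)=\varphi(x)\{1\pm\sin(Mx)(1-2v)\},\qquad x\in\mathbb R,\ v\in[0,1].
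$$

Both densities have first margin $\varphi$ and, because $\varphi$ is even, a uniform second margin. Their copulas $C^\pm$ have densities bounded by $2$.

For a sample $(X_i,V_i)_{i\le n}$ from $\varphi^\pm$, let $\mathbb Q_n^\pm$ be the law of the *reduced sample* $(X_i-X_1,V_i)_{i\le n}$. Let

$$
\delta_n=\int\Big(\frac{d\mathbb Q_n^-}{d\mathbb Q_n^+}-1\Big)^2d\mathbb Q_n^+
$$

be their chi-square divergence.

**LEMMA 5.** *There is an absolute constant $A_6$ such that, for $0<\varepsilon\le1$ and $M=A_6/\varepsilon$, we have $\|C^+-C^-\|_{L^1}\gtrsim\varepsilon$ and*

$$
\delta_n\le\tfrac16\min\{\chi(n,\varepsilon),\chi(n,\varepsilon)^{1/4}\}\qquad\text{for every }n\ge1.
$$

### Proof of Lemma 5

Let $F$ be the distribution function of $\varphi$. Then $C^\pm(u,v)=uv\pm\Gamma(u)v(1-v)$, where

$$
\Gamma(F(x))=\int_{-\infty}^x\varphi(y)\sin(My)\,dy=-\frac{\varphi(x)\cos(Mx)}{M}+O(M^{-2})
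$$

uniformly in $x$. This follows from two integrations by parts, since $\varphi'$ is bounded and $\varphi''$ is integrable. For $M\ge1$,

$$
\int\varphi(x)^2|\cos Mx|\,dx\ge\int\varphi(x)^2\cos^2(Mx)\,dx=\frac12\int\varphi^2,
$$

because the Fourier transform of $\varphi^2$ vanishes outside $(-2,2)$. Hence $\|C^+-C^-\|_{L^1}=\frac13\int_0^1|\Gamma|\gtrsim1/M$ when $A_6$ is large.

Under both laws, the $X_i$ are independent with density $\varphi$. Put $D_i=X_i-X_1$ and $\Theta=MX_1\bmod2\pi$. Given the $X_i$, the $V_i$ are independent with densities $1\pm\sin(\Theta+MD_i)(1-2v)$. Therefore $\mathbb Q_n^+$ and $\mathbb Q_n^-$ are the images, under one Markov kernel, of the laws of $(D,\Theta)$ and $(D,\Theta+\pi)$. So $\delta_n$ is at most the chi-square divergence between these two laws.

Given $D$, the density of $X_1$ is proportional to $\prod_i\varphi(t+D_i)$. Let $\psi_D$ be its characteristic function. Each factor has Fourier transform supported in $[-1,1]$, so

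$$
\psi_D(\zeta)=0\qquad\text{for }|\zeta|\ge n.
\tag{13}
$$

The function

$$
\frac{\varphi'(z)}{\varphi(z)}=\frac{\sin z}{\cosh1-\cos z}-\frac{2z}{1+z^2}
$$

is analytic and bounded on $|\operatorname{Im}z|\le3/4$, and real on the real axis. Taylor's formula gives $|\varphi(x+iy)|\le\varphi(x)e^{A_7y^2}$ for $|y|\le1/2$, with an absolute constant $A_7\ge1$. Shifting the contour of integration, we obtain

$$
|\psi_D(\zeta)|\le\exp(A_7ny^2-|\zeta|y),\qquad 0\le y\le1/2.
$$

For $|\zeta|\le n$, take $y=|\zeta|/(2A_7n)$. Together with (13), this yields

$$
|\psi_D(\zeta)|\le\exp\{-\zeta^2/(4A_7n)\}\qquad\text{for all }\zeta.
\tag{14}
$$

The conditional Fourier coefficients of $\Theta$ are $\psi_D(kM)$, $k\in\mathbb Z$. Put $x=n\varepsilon^2$, so that $M^2/n=A_6^2/x$. We distinguish three cases, in which $A$ and $c$ do not depend on $A_6$.

*Case 1: $n\varepsilon<1$.* Here $n\le M$. By (13), $\Theta$ is uniform and independent of $D$, so $\delta_n=0$.

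*Case 2: $n\varepsilon\ge1$ and $x\le A_6$.* By (14), the conditional density of $\Theta$ relative to the uniform law is uniformly within $Ae^{-cA_6^2/x}$ of one. For large $A_6$ this is at most $1/2$, and

$$
\delta_n\le Ae^{-cA_6^2/x}\le Ae^{-cA_6/2}e^{-cA_6^2/(2x)}\le\tfrac16e^{-1/x}.
$$

The claim follows because $e^{-1/x}$ is at most both $\chi(n,\varepsilon)$ and $\chi(n,\varepsilon)^{1/4}$.

*Case 3: $x>A_6$.* Adding $\pi/M$ to every $X_i$ turns $(D,\Theta)$ into $(D,\Theta+\pi)$. Since $\log\varphi$ is Lipschitz,

$$
1+\delta_n\le\Big(1+\int\Big(\frac{\varphi(t-\pi/M)}{\varphi(t)}-1\Big)^2\varphi(t)\,dt\Big)^n\le e^{Ax/A_6^2}.
$$

For large $A_6$, this is at most $\frac16e^{x/8}\le\frac16\chi(n,\varepsilon)^{1/4}$, and $\chi(n,\varepsilon)\ge1$. $\square$

### Proof of Theorem 2

Choose the least integer $t\ge0$ with $4^{-t}\le2\eta$, and put $\varepsilon=4^{-t}\varepsilon_r/2$. By Lemma 1(i), $J_r(\varepsilon)\le2\eta\log p$. Let $a$ attain the minimum (1), and take $M$ as in Lemma 5.

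First, we construct a random set $\mathcal B$ of exactly $r$ classes with

$$
\mathbb P(I\subseteq\mathcal B)\le\prod_{k\in I}a_k\qquad\text{for every }I\subseteq\{1,\dots,K\}.
\tag{15}
$$

We use the dependent rounding of Srinivasan (2001). While the vector has a fractional coordinate, it has at least two, because its sum is an integer. Move two of them by $(z,-z)$ to a random endpoint of the feasible segment, with $\mathbb Ez=0$. Each step makes another coordinate integral. Every product $\prod_{k\in I}a_k$ is concave in $z$, so its expectation does not increase. The final vector is the indicator of the required set.

Group the predictors into $p_0=\lfloor p/2\rfloor$ independent pairs. A leftover predictor is independent and uniform. Choose one pair uniformly at random. Give it density $\varphi^-$ in the classes of $\mathcal B$, and $\varphi^+$ in the others. Give all other pairs density $\varphi^+$ in every class. Finally, for each pair and each class, add to the first coordinate an independent shift that is uniform on $[-L,L]$ and common to all observations of that class.

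For every realization of these choices, only the chosen pair is active. At least $r$ classes have copula $C^+$, and exactly $r$ have $C^-$. The score of this pair is therefore at least $\frac12\|C^+-C^-\|_\infty\ge c_\eta\varepsilon_r$. It suffices to bound the success probability averaged over the choices.

For each pair and class, the data are equivalent to the reduced sample together with the shifted value of $X_1$. Replacing that value by the shift alone changes the joint law by at most $\mathbb E\min\{1,|X_1|/(2L)\}$ in total variation. This tends to zero as $L\to\infty$. Up to an arbitrarily small error, $\tilde{\boldsymbol S}$ is therefore a randomized function of the reduced samples.

Let $\mathbb E_0$ refer to the law under which all reduced samples come from $\varphi^+$. Let $\Lambda_i$ be the likelihood ratio, averaged over $\mathcal B$, when pair $i$ is chosen. With an independent copy $\mathcal B'$ of $\mathcal B$,

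$$
\mathbb E_0\Lambda_i^2
=\mathbb E\prod_{k\in\mathcal B\cap\mathcal B'}(1+\delta_{n_k})
=\sum_I\mathbb P(I\subseteq\mathcal B)^2\prod_{k\in I}\delta_{n_k}.
$$

By (15), Lemma 5 and Lemma 1(i),

$$
\mathbb E_0\Lambda_i^2\le\prod_k(1+a_k^2\delta_{n_k})\le e^{J_r(\varepsilon)/4}\le p^{\eta/2}.
$$

The Cauchy–Schwarz inequality and $p_0\ge p/3$ now bound the average success probability by

$$
\frac1{p_0}\,\mathbb E_0\sum_{i=1}^{p_0}\Lambda_i\,\mathbb 1\{\text{pair }i\in\tilde{\boldsymbol S}\}
\le\Big(\frac{p^{\eta/2}\,p^{1-\eta}}{p_0}\Big)^{1/2}
\le\sqrt3\,p^{-\eta/4}.
$$

Letting $L\to\infty$ completes the proof. $\square$

### Proof of Corollary 1

Taking $a=(1,0,\dots,0)$ gives $J_1(\varepsilon)\le\log(1+\chi_1)\le2n_1\varepsilon^2$. Conversely, some $a_k$ is at least $1/K$, so $J_1(\varepsilon)\ge\log(1+\chi_1/p^2)$. This exceeds $\log p$ when $\varepsilon\le1$ and $n_1\varepsilon^2\ge3\log p+2$. $\square$

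### Proof of Corollary 2

Write $\chi=\chi(m,\varepsilon)$ and

$$
\Psi(\varepsilon)=\min\{r\log(1+\chi),\ r^2\chi/K\}.
$$

A class of size at most $m/\alpha$ has $\chi_k\le\chi(m,\varepsilon/\alpha)$. In (1), we may concentrate $a$ on $r$ such classes or spread it evenly over all of them. This gives $J_r(\varepsilon)\le\Psi(\varepsilon/\alpha)/\alpha$.

For the converse, use $\chi_k\ge\chi$ and consider any feasible $a$. If the indices with $a_k^2\chi\le1$ carry mass at least $r/2$, they contribute at least $r^2\chi/(8K)$. Otherwise the remaining indices carry mass at least $r/2$, and each of them satisfies

$$
a_k\log(1+\chi)\le\log(1+a_k^2\chi)+2a_k\log(1/a_k)\le3\log(1+a_k^2\chi).
$$

In both cases the sum in (1) is at least $\Psi(\varepsilon)/8$.

The proof of Lemma 1(i) also gives $\Psi(4\varepsilon)\ge4\Psi(\varepsilon)$. Hence $\varepsilon_r\asymp\min(1,\varepsilon^\circ)$, where $\varepsilon^\circ$ is the least $\varepsilon$ with $\Psi(\varepsilon)\ge\log p$. This last condition says that $\chi\ge\max(p^{1/r}-1,\,y)$.

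Let $h(z)>0$ solve $h-1/h=\log z$, so that $h(z)\asymp\log(e+z)/\log(e+1/z)$. By (2),

$$
(\varepsilon^\circ)^2=\max\Big\{\frac1{m^2},\ \frac{h(p^{1/r}-1)}{m},\ \frac{h(y)}{m}\Big\}.
$$

If $r\le\log p$, then $h(p^{1/r}-1)\asymp(\log p)/r$. If $r>\log p$, then $p^{1/r}-1\le2(\log p)/r\le y$ and $(\log p)/r\le\min(1,y)\lesssim h(y)$. The stated formula follows in both cases. $\square$
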